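# The Optimal Window: When a Litigation Threshold Makes Capped Liability Most Informative

Claude

*Autonomous unpublished manuscript*

## Abstract

A liability commitment can signal a provider's ability to rescue failed AI output, but solvency and legal doctrine cap the commitment at some level $C$. Bauer (2026a) shows that litigation costs can also remove small commitments, leaving a window $\{0\}\cup[F,C]$. This paper asks which subset of $[0,C]$ the law should leave available if its aim is to inform clients. We use Bauer's payoffs and a smooth positive density of failure rates.

If the density is log-concave, the answer is a window. Every informative equilibrium on every closed set of commitments is matched or beaten by a D1 equilibrium on a window, in explained variance and under every convex criterion whose curvature falls with the failure rate. We find the necessary and sufficient condition on the density for this property, and the corresponding condition for all convex criteria. For explained variance and log-concave densities, we solve the design problem at every ceiling, with and without an intermediary who can garble disclosure. Finally, for any density, if free contracting is informative but not fully revealing, a small litigation threshold raises explained variance and benefits every provider.

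## 1 Introduction

Three law firms use the same research model. The first almost always catches its errors, the second usually does, and the third seldom does. Each can offer to pay damages when an error gets through. The second firm must promise enough to distinguish itself from the third, and the first must promise more again. If the second firm's promise already exhausts what a firm can pay, the first has no way to stand out.

Bauer (2026a) derives the promises that contract law leaves available in such a market. Solvency and the penalty doctrine impose a ceiling $C$. Claims below a threshold $F$ are not worth bringing, so small promises amount to none. In the leading case, what remains is $\{0\}\cup[F,C]$. Weak providers pool at zero, strong providers may pool at the ceiling, and those in between separate. Bauer treats both margins as compressing the signal and compares legal regimes by the share of providers who separate.

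Suppose that the ceiling is fixed but the law may delete any promises beneath it. It could allow everything, impose a minimum, prescribe a few standard tiers, or cut infinitely many holes. Which choice tells clients the most?

### 1.1 What this paper does

Let $u$ be the probability that a provider fails to rescue a case, and let $g$ be its density, assumed smooth and positive. The contribution has four parts.

**First, two exact characterizations.** Windows match or beat all other laws under every convex measure of information if and only if $u^2g(u)$ is nondecreasing (Proposition 1). Bauer's calibrated densities fail this test. The main result, Proposition 2, gives the weaker condition that is necessary and sufficient for measures with nonincreasing curvature, including explained variance. Every log-concave density satisfies it, and Bauer's densities are log-concave.

**Second, opposite effects of the two floors.** When free contracting is partly informative, a small litigation threshold improves information, while a mandatory minimum liability worsens it. Any window that improves on free contracting also makes every provider strictly better off (Proposition 3).

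**Third, an explicit optimum.** For explained variance and log-concave $g$, Proposition 4 gives the best law at every ceiling. Above a critical ceiling, no rating scheme or random enforcement rule improves on the best window. Below it, the best law is all-or-nothing liability, if any law conveys information at all. In that range, disclosing the provider's choice only part of the time does strictly better than every law.

**Fourth, priced recovery.** If fees include a share $\beta\in(0,1)$ of expected damages and $\beta C<1$, the first characterization holds with exponent $(2-\beta)/(1-\beta)$ in place of $2$ (Proposition 5).

### 1.2 Three consequences to note at the outset

**A threshold can relieve the ceiling.** Pooling a thin layer of the weakest providers uses about half the exposure needed to separate them. The saving passes up the schedule and releases providers from the pool at the ceiling.

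**The separating share can move against information.** In Bauer's German negotiated legal-research calibration, abolishing the litigation threshold raises the separating share from 28% to 33%. It lowers explained variance from 88% to 80%.

**The gain can be large.** For a narrow uniform distribution and a suitable ceiling, free contracting explains almost none of the variance. The best window explains almost three quarters.

### 1.3 Relation to the source paper

The payoffs, the window and its three-region equilibrium come from Bauer (2026a). Lemma 2 restates that equilibrium for general densities, with a proof for completeness. The new step is to treat the message set as a choice and compare the window with all its alternatives.

## 2 Related literature

**Signaling under bounds.** The separating schedule goes back to Spence (1973) and Riley (1979), and liability as a signal to Spence (1977). Cho and Sobel (1990) show that D1 confines pooling to the largest signal in an interval. Han, Sam and Shin (2024) obtain three-region equilibria by restricting receivers' reactions. Bauer (2026b) studies which ceiling on liability binds.

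**The design of categories.** The closest work is Whitmeyer (2026). His designer maximizes receiver value net of expected signaling cost, with unbounded signals. He shows that pooling a small bottom interval saves first-order cost at a higher-order loss of information. Proposition 3(a) uses that comparison. He also gives a sufficient condition under which every other pool should be opened, and the sufficiency half of Proposition 1 is its counterpart under a ceiling.

Our conditions are necessary as well as sufficient. Proposition 2 also covers cases in which opening a pool would violate the ceiling, so that pooling must be moved from one part of the distribution to another. Proposition 4 includes tight ceilings, where maximizing information net of a fixed price of exposure does not find the best law.

Rayo (2013) and Onuchic and Ray (2023) design monotone categories for other objectives. Coarse grades improve information through participation in Harbaugh and Rasmusen (2018). Pooling extreme states disciplines the receiver in Kolotilin and Li (2021).

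**Methods.** Lemma 1 is the payment identity of Myerson (1981). Capping the largest payment parallels the budget-constrained auctions of Laffont and Robert (1996) and Maskin (2000). Proposition 4 uses ironing and majorization as in Kleiner, Moldovanu and Strack (2021). It treats noisy ratings through each type's expected reputation, following Saeedi and Shourideh (2020).

## 3 Model

### 3.1 Primitives

A provider with skill $s$ rescues a failed case with probability $\rho(s)$. Its type is $u=1-\rho(s)$. If it retains exposure $x$ and clients' posterior mean of $u$ is $b$, its payoff in Bauer (2026a) is $\chi(1-b)-\theta\pi ux$. Here $\chi$ is the client's stake, $\theta$ is verifiability and $\pi$ is the AI failure rate. We measure exposure in units of $\chi/(\theta\pi)$, so the provider minimizes

$$b+ux. \tag{1}$$

Throughout, $u$ has a positive, continuously differentiable density $g$ on $[\ell,h]$, where $0<\ell<h$. **Low values of $u$ are good.** Write $G$ for the distribution function, $\bar G=1-G$ and $\mu=\mathbb Eu$. Let $m(r,s)$ be the conditional mean on $[r,s]$, and put

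$$m_-(t)=m(\ell,t),\qquad m_+(t)=m(t,h).$$

Bauer takes $s$ uniform on $[s_F,\alpha]$ and $\rho(s)=\rho_{\max}(s/\alpha)^p$, with $s_F>0$ and $p,\rho_{\max}\in(0,1)$. This gives $g(u)\propto(1-u)^{1/p-1}$, which is log-concave. We call it the *power family*.

### 3.2 Laws and equilibrium

Given a ceiling $C>0$, a *law* is a nonempty closed set $X\subseteq[0,C]$. A *window* is a law $W_F=\{0\}\cup[F,C]$ with $0\le F\le C$. *Free contracting* is $W_0=[0,C]$.

An *equilibrium* consists of choices $x:[\ell,h]\to X$ and beliefs $b:X\to[\ell,h]$. Each type minimizes (1), and the belief after a used message is the mean of its senders. The equilibrium loss

$$L(u)=\min_{y\in X}\{b(y)+uy\}$$

is continuous and concave, with supergradient $x(u)$. Thus $x$ is nonincreasing. Only the countably many types at kinks of $L$ have several best responses, so mixing adds nothing.

Type $u$ gains by sending $y$ exactly when the resulting belief is below $L(u)-uy$. The D1 criterion attributes $y$ to the types for which this bound is largest:

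$$b(y)\in\arg\max_{u\in[\ell,h]}\{L(u)-uy\}\qquad\text{for all }y\in X. \tag{2}$$

For a used message, (2) is automatic: its senders are maximizers, and the maximizers form an interval. Our upper bounds apply to all equilibria, and the equilibria attaining them satisfy D1.

### 3.3 Measuring information

A *partition* is a family of disjoint open subintervals of $(\ell,h)$, called *pools*. The remaining points of $(\ell,h)$ are *cutoffs*. A partition is *informative* if it has a cutoff.

We identify a partition with the nondecreasing function $q$ that equals $m(r,s)$ on each pool $(r,s)$ and equals $u$ at each cutoff. Every equilibrium induces a partition, with $q(u)=b(x(u))$ except possibly at the endpoints of pools.

Information is measured by $\mathbb E\phi(q)$ for a continuous convex $\phi$. Refining a partition weakly raises every such measure. Let

$$\Phi_\downarrow=\{\phi\in C^1[\ell,h]:\ \phi'\text{ is nondecreasing and concave}\}.$$

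These criteria value a distinction between good providers at least as much as an equal distinction between bad ones. They include $b\log b$, $-\log b$ and $(b-\mu)^2$. The last gives explained variance,

$$V(q)=\mathbb E[(u-\mu)q(u)].$$

**Definition.** Windows are *complete* for a class of criteria if the following holds at every ceiling. For every informative equilibrium under every law, some window has a D1 equilibrium that is weakly better under all criteria in the class simultaneously.

## 4 The optimal window

### 4.1 The exposure budget

Put

$$w(u)=\frac1u,\qquad \eta(u)=-\frac{w'(u)}{g(u)}=\frac1{u^2g(u)},\qquad B(q)=\int_{(\ell,h)}w\,dq.$$

**Lemma 1 (Exposure budget).** *Suppose bounded functions $q,x$ satisfy $q(u)+ux(u)\le q(t)+ux(t)$ for all $u,t$. Then $q$ is nondecreasing and*

$$x(\ell+)-x(h-)=B(q).$$

*In particular, every equilibrium partition has $B(q)\le C$. Conversely, every informative partition with finitely many pools arises in a D1 equilibrium under some law with $C=B(q)$.*

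*Proof.* For $u<t$, the two incentive constraints are equivalent to

$$w(t)[q(t)-q(u)]\le x(u)-x(t)\le w(u)[q(t)-q(u)].$$

They imply monotonicity, and summing over finer grids gives the identity. Conversely, extend $q$ to the endpoints by its limits. The Riemann–Stieltjes integral $x(u)=\int_u^hw\,dq$ satisfies these inequalities and has the same level sets as $q$. Its range is closed. Take that range as the law, so that every message is used. ∎

For $\ell\le c\le z\le h$, the *window partition* $q_{c,z}$ has pools $(\ell,c)$ and $(z,h)$ and separates the types in between. Here $c$ bounds the pool at the ceiling and $z$ bounds the pool at zero. Define

$$Q(z)=w(z)[m_+(z)-z],\qquad B(c,z)=w(c)[c-m_-(c)]+\int_c^zw+Q(z). \tag{3}$$

Then $B(c,z)=B(q_{c,z})$ whenever $q_{c,z}$ is informative. Also write

$$V(c,z)=V(q_{c,z}),\qquad D(t)=B(t,t)=w(t)[m_+(t)-m_-(t)].$$

Full separation requires exposure $C^*=B(\ell,h)=\log(h/\ell)$.

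Using $m_-'=g(t-m_-)/G$ and $m_+'=g(m_+-t)/\bar G$, we obtain

$$\partial_cB=-g\,(c-m_-)\Big(\eta+\frac wG\Big)<0,\qquad \partial_zV=g\,(m_+-z)^2,\qquad \partial_zB=\kappa(z)\,\partial_zV, \tag{4}$$

where

$$\kappa(z)=\frac{w(z)/\bar G(z)-\eta(z)}{m_+(z)-z}. \tag{5}$$

Thus $\kappa$ is the exposure saved per unit of variance lost when the zero pool grows. Since $m_+'(h)=1/2$, we also have $\partial_zB(c,h)=-Q'(h)=w(h)/2>0$.

**Lemma 2 (Equilibrium on a window).**

*(a) Every D1 equilibrium on $W_F$ has a window partition. No pool sends a message in $[F,C)$.*

*(b) Suppose $q_{c,z}$ is informative and $B(c,z)\le C$. Let $c'$ be the least point of $[\ell,c]$ with $B(c',z)\le C$, and put $F=Q(z)$. Then $W_F$ has a D1 equilibrium with partition $q_{c',z}$, which refines $q_{c,z}$.*

*(c) In (b), suppose that $z<h$, that $Q>F$ on $[\ell,z)$, and that $Q<F$ and $D<C$ on $(z,h]$. Then $q_{c',z}$ is the only D1 partition on $W_F$.*

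*(d) Free contracting has a unique D1 partition $q_{c_0,h}$. It is uninformative if $C\le D(h)$ and fully separating if $C\ge C^*$. Otherwise $B(c_0,h)=C$.*

*Proof.* See Appendix A.1. ∎

### 4.2 When nothing beats a window

Suppose an interior interval $(r,s)$ of separating types is turned into a pool. By integration by parts, the required exposure falls by

$$\int_r^s[u-m(r,s)]\,\eta(u)g(u)\,du. \tag{6}$$

This has the sign of the covariance of $u$ and $\eta$ on the interval. A hole in the message set can therefore either save exposure or waste it.

**Proposition 1 (All convex criteria).** *Windows are complete for all convex criteria if and only if $u^2g(u)$ is nondecreasing. In that case, the dominating window partition can be chosen to refine the original partition.*

*Proof.* Suppose $\eta$ is nonincreasing. Let $q$ be an informative equilibrium partition, and let $c$ and $z$ be the infimum and supremum of its cutoffs. The difference $q-q_{c,z}$ tends to zero at both ends of the type space. Integration by parts shows that $B(c,z)-B(q)$ is the sum of (6) over the pools inside $(c,z)$. Each term is nonpositive. Hence $B(c,z)\le C$, and Lemma 2(b) gives the refinement.

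Otherwise $\eta'>0$ on some $[r,s]\subset(\ell,h)$. The partition whose only pool is $(r,s)$ requires exposure $C<C^*$, and Lemma 1 implements it at that ceiling. For $\phi(b)=\operatorname{dist}(b,[r,s])^2$, it attains the full-information value $\mathbb E\phi(u)$. At the same ceiling, every D1 equilibrium on a window has a pool adjacent to $\ell$ or $h$. Since $\phi$ is not affine on that pool, its value is strictly smaller. ∎

In the power family, the condition reads $\rho(s_F)\ge(1-p)/(1+p)$. All five of Bauer's occupations violate it, so extra holes can save exposure in each. The next result shows that the saving is not worth having under any criterion in $\Phi_\downarrow$.

**Proposition 2 (Optimality of the window).** *Windows are complete for $\Phi_\downarrow$ if and only if*

$$\eta'(u)\le\max\{\kappa(u),0\}\qquad\text{for all }u\in(\ell,h). \tag{7}$$

*Condition (7) holds whenever $\eta$ is convex, and in particular whenever $g$ is log-concave.*

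By (6), $\eta'(u)$ is the exposure saved per unit of variance lost through a small interior pool at $u$. Condition (7) says that such a pool either saves nothing or saves no more than the zero pool would at the same margin.

*Proof.* **Step 1 (the shape of $\kappa$).** Let $T(t)=\int_t^h\bar G=\bar G(t)[m_+(t)-t]$. Then $\kappa T=w-\eta\bar G$, which has derivative $-\eta'\bar G$. Therefore

$$\kappa(t)=\frac{w(h)+\int_t^h\eta'\bar G}{\int_t^h\bar G},\qquad \kappa'=\frac{\bar G}{T}(\kappa-\eta'). \tag{8}$$

In particular, $\kappa(t)\to\infty$ as $t\to h$. If $\eta$ is convex, (8) gives $\kappa>\eta'$. If $g$ is log-concave, then $\log\eta=-2\log u-\log g$ is strictly convex, and so is $\eta$. This proves the last assertion.

Now assume (7). Where $\kappa\ge0$, we have $\kappa'\ge0$. Where $\kappa\le0$, we have $(\kappa T)'=-\eta'\bar G\ge0$. Once $\kappa$ is nonnegative, it therefore stays nonnegative and is nondecreasing. Consequently, if $k=\kappa(z)\ge0$, then

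$$\eta'\le k\ \text{ on }(\ell,z],\qquad \kappa\ge k\ \text{ on }[z,h). \tag{9}$$

**Step 2 (choice of window).** Let $q$ be an informative equilibrium partition and $c$ the infimum of its cutoffs. Then $q$ refines $q_{c,c}$ and is refined by $q_{c,h}$. So $V(c,z_0)=V(q)$ for some $z_0\in[c,h]$, and $z_0>\ell$ because $V(q)>0$. If $z_0=h$, then $q=q_{c,h}$ and Lemma 2(b) applies directly.

Otherwise let $z$ minimize $B(c,\cdot)$ on $[z_0,h]$. Since $\partial_zB(c,h)>0$, we have $z<h$. By (4), $k=\kappa(z)$ is nonnegative, and it is zero if $z>z_0$. Hence

$$V(c,z)\ge V(q),\qquad k\,[V(c,z)-V(q)]=0. \tag{10}$$

**Step 3 (the window fits under the ceiling).** Put $\Delta=q-q_{c,z}$. It vanishes on $(\ell,c)$, has mean zero, and satisfies $\Delta(\ell+)=0$. Define

$$M(t)=w(t)-k\int_t^hug(u)\,du,\qquad j(u)=\eta(u)-ku.$$

By (10) and Fubini's theorem,

$$B(q)-B(c,z)=\int w\,d\Delta-k\,\mathbb E[u\Delta]=\int M\,d\Delta.$$

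We have $M'=-gj$, and (5) gives $M(z)=j(z)\bar G(z)$. By (9),

$$\Big(\frac M{\bar G}\Big)'=\frac g{\bar G}(m_+-t)(\kappa-k)\ge0\qquad\text{on }[z,h).$$

Let $\hat j(u)=j(\min\{u,z\})$ and $\hat M(t)=\int_t^h\hat jg$. Then $\hat M=M$ on $[\ell,z]$ and $\hat M\le M$ on $[z,h]$. On $(z,h)$, the measure $d\Delta=dq$ is nonnegative. It follows that

$$\int M\,d\Delta\ \ge\ \int\hat M\,d\Delta\ =\ \mathbb E[\hat j\Delta]\ =\ \int_c^h\hat j(u)[q(u)-u]g(u)\,du.$$

The last equality uses that $\hat j$ is constant on $(z,h)$. By (9), $\hat j$ is nonincreasing, so each pool of $q$ contributes a nonnegative amount to the last integral. Thus $B(c,z)\le B(q)\le C$.

**Step 4 (dominance).** Let $I(t)=\mathbb E(t-q_{c,z})^+-\mathbb E(t-q)^+$.

- For $t\le c$, the two terms agree.
- For $t\in[c,z]$, the first term equals $\mathbb E(t-u)^+$, so $I\ge0$ by Jensen's inequality.
- On $[z,m_+(z)]$, the first term is affine, so $I$ is concave.
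- For $t\ge m_+(z)$, the first term equals $t-\mu$, so $I\le0$.

There is therefore a $\tau\in[z,m_+(z)]$ with $I\ge0$ before $\tau$ and $I\le0$ after it. For $\phi\in\Phi_\downarrow$, let $\phi''$ be the left derivative of $\phi'$, which is nonnegative and nonincreasing. Taylor's formula gives

$$\mathbb E\phi(q_{c,z})-\mathbb E\phi(q)=\int_\ell^h\phi''I\ \ge\ \phi''(\tau)\int_\ell^hI=\tfrac12\phi''(\tau)[V(c,z)-V(q)]\ge0.$$

Lemma 2(b) implements a refinement of $q_{c,z}$. This proves sufficiency.

**Step 5 (necessity).** Suppose (7) fails at $u_0$. Choose $k$ with $\max\{\kappa(u_0),0\}<k<\eta'(u_0)$, and let $z$ be the largest solution of $\kappa(z)=k$. Then $z>u_0$ and $\kappa\ge k$ on $[z,h)$.

For small $\delta>0$, let $q$ have the two pools $(u_0,u_0+\delta)$ and $(z,h)$. Put $\varepsilon=V(\ell,z)-V(q)$, which is the integral of $[u-m(u_0,u_0+\delta)]^2g$ over the first pool. By (6), as $\delta\to0$,

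$$B(q)=B(\ell,z)-[\eta'(u_0)+o(1)]\varepsilon.$$

Implement $q$ at the ceiling $C=B(q)$. Suppose a window partition $q_{c',z'}$ dominates it for $\Phi_\downarrow$. The criterion $((t-b)^+)^2$, with $t$ close to $\ell$, forces $c'=\ell$. Explained variance then forces $z'\ge z_\varepsilon$, where $V(\ell,z_\varepsilon)=V(q)$.

As $\delta\to0$ we have $z_\varepsilon\to z$, so eventually $\kappa>0$ on $[z_\varepsilon,h)$. By (4),

$$B(\ell,z')\ge B(\ell,z_\varepsilon)=B(\ell,z)-[k+o(1)]\varepsilon>C.$$

By Lemma 1, no equilibrium has this partition. ∎

**Remark 1 (When the condition fails).** The function $\kappa$ does not involve $g'$, whereas $\eta'$ does. A sufficiently abrupt fall in the density therefore violates (7). A pool placed across that fall saves exposure cheaply.

### 4.3 The two floors

A litigation threshold leaves zero exposure available. A mandatory minimum removes it. The two have opposite effects on information, with no shape restriction on $g$.

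**Proposition 3 (Thresholds and mandatory minima).**

*(a) Suppose $D(h)<C<C^*$, and let $\phi$ be strictly convex and continuously differentiable. For all sufficiently small $F>0$, the window $W_F$ has a unique D1 partition, and its value $\mathbb E\phi$ strictly exceeds that of free contracting.*

*(b) At any ceiling, suppose a D1 equilibrium on a window is strictly better than free contracting under some convex criterion. Then every provider type strictly prefers it to free contracting.*

*(c) For $0<F<C$, the D1 partition under the law $[F,C]$ is coarser than under free contracting. It is strictly coarser if $D(h)<C<C^*$.*

*Proof.* (a) The function $Q$ is positive on $[\ell,h)$, with $Q(h)=0$ and $Q'(h)=-1/(2h)$. For small $F$, the difference $Q-F$ therefore has a single zero, at $z=h-2hF+o(F)$. Also $D<C$ near $h$, and $B(\ell,z)>C$. Lemma 2(b) and (c) give a unique partition $q_{c,z}$, with $B(c,z)=C$.

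At $(c_0,h)$ we have $\partial_cB<0<\partial_zB$. Hence $c=c_0-\gamma F+o(F)$ for some $\gamma>0$. Direct differentiation gives

$$\partial_c\mathbb E\phi(q_{c,z})=-g(c)\big[\phi(c)-\phi(m_-)-\phi'(m_-)(c-m_-)\big],$$

$$\partial_z\mathbb E\phi(q_{c,z})=g(z)\big[\phi(z)-\phi(m_+)-\phi'(m_+)(z-m_+)\big].$$

At $(c_0,h)$, the first derivative is strictly negative and the second is zero. The value rises to first order in $F$.

(b) Let the partition be $q_{c,z}$, with loss $L$, and let $L_0$ be the loss under free contracting. We must have $c<c_0$, since otherwise $q_{c,z}$ is coarser than $q_{c_0,h}$. Every type can imitate types near $\ell$. For $u\le c_0$, this gives

$$L(u)\le m_-(c)+uC<m_-(c_0)+uC=L_0(u).$$

If $c_0<z$, both equilibria separate on $(c_0,z)$, and both schedules have slope $-w$. Thus $(L-L_0)/u$ is constant there and remains negative. Beyond $\max\{c_0,z\}$, the loss $L$ is constant and $L_0$ is nondecreasing.

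(c) Subtracting $uF$ from each type's loss turns the game on $[F,C]$ into free contracting with ceiling $C-F$, and preserves (2). Apply Lemma 2(d). ∎

### 4.4 Where to put the threshold

We now maximize explained variance and compare laws with a wider class of institutions.

An *intermediary* commits to a menu of lotteries over pairs consisting of an exposure in $[0,C]$ and a public report. The provider chooses privately from the menu. Clients see only the report and update by Bayes' rule. The intermediary has no evidence about the provider beyond this choice. Laws, noisy ratings of contracts and random enforcement are all special cases.

Define

$$H(t)=\int_t^h(u-\mu)g(u)\,du=\bar G(t)[m_+(t)-\mu]=G(t)[\mu-m_-(t)].$$

**Proposition 4 (The variance-maximizing law).** *Let $g$ be log-concave. Then $tH(t)$ has a unique maximizer $t_0$. Put $\lambda_0=t_0H(t_0)$ and $C_0=D(t_0)$. Then $C_0<C^*$, and the following hold.*

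*(a) If $C_0\le C<C^*$, the unique variance-maximizing equilibrium partition over all laws is $q_{c,z}$. Here $(c,z)$ is the unique solution in $(\ell,t_0]\times[t_0,h)$ of*

$$B(c,z)=C,\qquad \frac{\eta(c)+w(c)/G(c)}{c-m_-(c)}=\kappa(z). \tag{11}$$

*It arises in a D1 equilibrium on the window with $F=Q(z)>0$. As $C$ falls within this range, both pools grow and $F$ rises. No intermediary achieves higher explained variance.*

*(b) Let $C<C_0$. If $D(t)=C$ has a solution in $(\ell,h)$, the law $\{0,C\}$ is optimal, with its cutoff at the solution having the largest $tH(t)$. If there is no solution, every equilibrium under every law is uninformative.*

*(c) If $C<C_0$, the largest explained variance available to an intermediary is $\lambda_0C$, strictly more than under any law. It is attained by offering $\{0,C\}$ and disclosing the choice with probability $C/C_0$.*

*Proof.* See Appendix A.2. ∎

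For $C\ge C^*$, free contracting already reveals everything. The second equation in (11) says that exposure buys variance at the same rate at both ends of the window.

**Remark 2 (The size of the gain).** Let $g$ be uniform, set $C=C_0$, and let $\ell\uparrow h$. Here $D(t)=(h-\ell)/(2t)$, and $t_0$ approaches the median in quantile terms. The optimum therefore explains a share of variance tending to $3/4$.

If free contracting separates a share $\sigma$ of providers, (3) gives $hC/(h-\ell)=(1+\sigma)/2+o(1)$. The left side tends to $1/2$. Hence $\sigma\to0$, and the share of variance explained by free contracting tends to zero.

## 5 A calibration exercise

We evaluate two of Bauer's German configurations in which the ceiling binds. Both have $p=1/2$, so all conditional moments have closed forms. Appendix B lists them and shows that each D1 partition in Table 1 is unique. Exposure is in the units of Section 3.1, and $R^2=V/\operatorname{Var}(u)$.

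**Table 1. Separation and information**

| Configuration | Threshold | $F$ | $c$ | $z$ | Separating share | $R^2$ |
|---|---|---|---|---|---|---|
| Legal research, negotiated, $C=1$ | none | 0 | 0.466 | 0.828 | 0.327 | 0.803 |
| | calibrated | 0.167 | 0.385 | 0.598 | 0.277 | 0.882 |
| | optimal | 0.181 | 0.380 | 0.583 | 0.270 | 0.882 |
| Software, standard terms, $C=1.05$ | none | 0 | 0.414 | 0.843 | 0.457 | 0.908 |
| | calibrated | 0.668 | 0.268 | 0.313 | 0.092 | 0.605 |
| | optimal | 0.127 | 0.350 | 0.653 | 0.433 | 0.946 |

The calibrated rows reproduce Bauer's separating shares. In legal research, the existing threshold is nearly optimal, and removing it would raise unexplained variance by about two thirds. In software, it is about five times the optimal level. In both cases, the optimum separates fewer providers than free contracting and reveals more.

Bauer's NHS software configuration has $C=0.3$, below $\min D\approx0.505$. No change in the permitted contracts can convey information at that ceiling. Here $C_0\approx0.650$, so Proposition 4(c) prescribes disclosure with probability about $0.46$. This yields $R^2\approx0.32$.

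## 6 Robustness

### 6.1 Clients who pay for expected damages

Payoff (1) omits any increase in the fee due to the client's expected recovery. Bauer (2026b, Section 4.4) discusses this effect on the client's stake. Suppose the fee includes a share $\beta$ of the expected payment $bx$. The provider then minimizes

$$b(1-\beta x)+ux. \tag{12}$$

The exposure budget is no longer linear in $q$, but the boundary in Proposition 1 can still be found exactly.

**Proposition 5 (Priced recovery).** *Let $0<\beta<1$, and consider ceilings $C<1/\beta$. Under (12), windows are complete for all convex criteria if and only if*

$$u^{(2-\beta)/(1-\beta)}g(u)\quad\text{is nondecreasing.}$$

*Proof.* See Appendix A.3. ∎

Since $ug'/g$ is bounded, every density in the model meets this condition when $\beta$ is close enough to one. For the software density, $\beta\ge0.78$ suffices.

### 6.2 Other signaling costs

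Propositions 1 and 2 also hold for the loss $b+x/w(u)$, where $w$ is any positive $C^2$ function with $w'<0$ and $\eta=-w'/g$. In (2) and Lemma 2, read $L$ as a concave function of $1/w(u)$, and put $C^*=\int_\ell^hw$. The proofs are then unchanged, and the two conditions are $\eta'\le0$ and (7).

In Spence's schooling model, $w$ is affine, so $\eta$ is proportional to $1/g$. Log-concavity again implies (7).

## 7 Implications

**For legal design.** Under log-concavity and criteria in $\Phi_\downarrow$, the best equilibrium can be supported with a single instrument, the threshold $F$. Standard tiers and additional prohibited ranges cannot improve on it. Where the ceiling binds, making every small claim enforceable can reduce what clients learn.

**For measurement.** The separating share counts only providers who are identified exactly, although membership of a pool also carries information. In the calibrated software row of Table 1, 9% of providers separate and contracts explain about 60% of the variance in capability.

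## 8 Limitations and conclusion

The objective here is information. A threshold also denies compensation on small claims, so Proposition 3(b) does not establish that clients gain overall. The distribution of capability is fixed, and there is no performance record.

Completeness concerns the existence of a dominating D1 equilibrium. Uniqueness is proved under Lemma 2(c), which covers Table 1 and the small thresholds of Proposition 3(a). The explicit solution and the comparison with intermediaries concern explained variance. Only Proposition 1 is extended to priced recovery.

Within these limits, the message set produced by litigation costs has the shape that a designer would choose. For log-concave densities and criteria in $\Phi_\downarrow$, the design of the law reduces to the choice of one threshold.

## Appendix A. Proofs

### A.1 Proof of Lemma 2

(a) Suppose a pool $(r,s)$ sends $y\in[F,C)$. For $y'\in(y,C]$, the function $L(u)-uy'$ is strictly decreasing on $[r,h]$. By (2), $b(y')\le r<m(r,s)$. A sufficiently small increase in exposure is therefore profitable. So pools can occur only at $0$ and $C$, and monotonicity places them at the ends of the type space.

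(b) Set

$$x(u)=\begin{cases}C,&u<c',\\ F+\int_u^zw,&c'\le u\le z,\\ 0,&u>z.\end{cases}$$

This function is nonincreasing and takes values in $W_F$. Use Bayes' rule on its range, and put $L(u)=b(x(u))+ux(u)$.

The function $L$ is continuous at $z$ because $F=Q(z)$. If $c'>\ell$, it is continuous at $c'$ because $B(c',z)=C$. On each piece, $L'=x$. Thus $L$ is concave, and for each used message $y$ the line $b(y)+uy$ supports it from above. No type gains from another used message.

Every unused message $y$ lies in $(x(c'),C]$ and is a supergradient of $L$ at $c'$. Assign it the belief $c'$, which satisfies (2). Its line lies above $L$ at $c'$, and hence everywhere.

(c) Here $0<F<C$. In any D1 equilibrium, let $t$ be the infimum of the types sending zero, with $t=h$ if there are none. Then $L(t)\le m_+(t)$, with equality if $t<h$. By (a), all types below $t$ send more than $F$. Condition (2) gives $b(F)=t$, and so $L(t)\le t+tF$.

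Suppose the separating interval $(c'',t)$ is nonempty. Then $L(t)=t+tx(t-)\ge t+tF$, so equality holds. This implies $t<h$ and $Q(t)=F$, whence $t=z$. Lemma 1 gives $B(c'',z)\le C$, with equality if $c''>\ell$. Thus $c''=c'$.

Otherwise every type below $t$ sends $C$. The preceding inequalities give $Q(t)\le F$, which also holds trivially if $t=h$. Hence $t\ge z>\ell$. Now $m_-(t)+tC=L(t)\le m_+(t)$ gives $D(t)\ge C$, so $t=z$. Finally, $B(z,z)\ge C\ge B(c',z)$ forces $c'=z$.

(d) By (a), the partition is $q_{c,h}$, with any pool at $C$. Since zero is available, $L(h)\le h$.

If $c<h$, then $L(h)=h+hx(h-)$, so $x(h-)=0$. Lemma 1 gives $B(c,h)\le C$, with equality if $c>\ell$. If $c=h$, then $\mu+hC\le h$, which says $C\le B(h,h)$. Since $B(\cdot,h)$ is strictly decreasing, these conditions determine $c$.

Existence follows from (b) when $C>D(h)$. Otherwise pooling at $C$ is supported by the belief $h$ after every other message. ∎

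### A.2 Proof of Proposition 4

**Step 1 (constraints on an intermediary).** Let $b$ be the client's posterior mean. Let $q(u)=\mathbb E[b\mid u]$, and let $x(u)$ be expected exposure. Lemma 1 applies, so $q$ is nondecreasing and $B(q)\le C$. Moreover,

$$\operatorname{Var}(b)=\operatorname{Cov}(u,b)=V(q)=\int H\,dq.$$

By Jensen's inequality, for every $t$,

$$\mathbb E[q\mathbf 1_{u>t}]\le t\bar G(t)+\mathbb E(b-t)^+\le t\bar G(t)+\mathbb E(u-t)^+=\mathbb E[u\mathbf 1_{u>t}].$$

Since $\mathbb Eq=\mu$, every continuous nondecreasing function $f$ satisfies

$$\mathbb E[f(u)(u-q)]=\int\mathbb E[(u-q)\mathbf 1_{u>t}]\,df(t)\ge0. \tag{13}$$

**Step 2 (shape).** For $\lambda>0$, put $K=H-\lambda w$ and $J(u)=u-\mu-\lambda\eta(u)$. Then $K'=-gJ$, and $K$ is negative at both endpoints. The function $J$ is strictly concave.

For any constant $\gamma$, a function with derivative $-g(J-\gamma)$ therefore rises, falls and rises again, with some phases possibly empty. It has at most one interior local maximum, located where the increasing branch of $J$ equals $\gamma$.

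Suppose $H/w$ has an interior local maximum with value $\lambda$. That point is a local maximum of $K$ with value zero. The shape just described, together with $K(h)<0$, makes $K$ negative elsewhere. Since $H/w$ is positive inside the interval and zero at its ends, it has exactly one interior local maximum $t_0$.

**Step 3 (an upper bound).** For $0<\lambda\le\lambda_0$, let

$$\gamma_-=\max_{(\ell,h]}K/G\ge0,\qquad \gamma_+=\max_{[\ell,h)}K/\bar G\ge0.$$

Their maximizers $c_\lambda$ and $z_\lambda$ are interior maxima of $K-\gamma_-G$ and $K-\gamma_+\bar G$. By Step 2 they are unique and lie on the increasing branch of $J$, with

$$J(c_\lambda)=-\gamma_-\le\gamma_+=J(z_\lambda).$$

Thus $c_\lambda\le z_\lambda$.

Let $\hat K$ equal $\gamma_-G$ below $c_\lambda$, $K$ on $[c_\lambda,z_\lambda]$, and $\gamma_+\bar G$ above $z_\lambda$. Then $\hat K\ge K$, with equality exactly on the middle interval. Also $\hat K(\ell)=\hat K(h)=0$ and $\hat K'=-g\hat J$. Here $\hat J$ is continuous and nondecreasing: it equals $J$ on the middle interval and is constant on either side. By (13),

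$$V(q)-\lambda B(q)=\int K\,dq\le\int\hat K\,dq=\mathbb E[\hat Jq]\le\mathbb E[\hat Ju]. \tag{14}$$

The partition $q_{c_\lambda,z_\lambda}$ attains equality in both places.

Conversely, equality in the first inequality requires $q$ to be constant on each outer interval. For a partition, equality in the second requires every point of $(c_\lambda,z_\lambda)$ to be a cutoff, since the integrand in (13) is positive inside a pool. So $q_{c_\lambda,z_\lambda}$ is the only informative partition attaining equality.

**Step 4 (part (a)).** The equations $J(c)=-K(c)/G(c)$ and $J(z)=K(z)/\bar G(z)$ rearrange to

$$\frac{\eta(c_\lambda)+w(c_\lambda)/G(c_\lambda)}{c_\lambda-m_-(c_\lambda)}=\frac1\lambda=\kappa(z_\lambda). \tag{15}$$

The maximizers are unique and lie in the compact interior set $\{H/w\ge\lambda\}$. They are therefore continuous in $\lambda$. Each determines $\lambda$ through (15), so each is strictly monotone. Both equal $t_0$ at $\lambda_0$.

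For every $t>\ell$, the definition of $c_\lambda$ gives

$$m_-(c_\lambda)\le m_-(t)+\lambda w(t)/G(t).$$

Hence $c_\lambda\to\ell$ as $\lambda\to0$. Similarly $z_\lambda\to h$. Thus $c_\lambda$ increases through $(\ell,t_0]$ and $z_\lambda$ decreases through $[t_0,h)$.

By (15), $\kappa>0$ on $[t_0,h)$. By (4), $B(c_\lambda,z_\lambda)$ then decreases strictly and continuously from $C^*$ to $C_0$. For each $C\in[C_0,C^*)$, exactly one $\lambda$ makes the budget bind. It gives the unique solution of (11).

Inequality (14) proves optimality against all intermediaries and uniqueness among partitions. Lemma 2(b) gives the equilibrium. Finally, a log-concave density has nonincreasing mean residual life $m_+(z)-z$ (Bagnoli and Bergstrom 2005). So $Q$ is strictly decreasing, and $F$ rises as $C$ falls.

**Step 5 (part (b)).** Let $q$ be an informative equilibrium partition and $t$ any of its cutoffs. Choose $t'\in[t,h)$ to maximize $\bar G/w$ on $[t,h]$, and put $\nu=w(t')/\bar G(t')$. Since $w$ is decreasing,

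$$w(u)\ge\nu\bar G(\max\{u,t\})\qquad\text{for all }u.$$

Because $t$ is a cutoff, $\mathbb E[q\mid u>t]=m_+(t)$ and $q(\ell+)\le m_-(t)$. Integrating against $dq$ gives

$$C\ge B(q)\ge\nu\bar G(t)[m_+(t)-q(\ell+)]\ge\nu[\mu-m_-(t)]\ge\nu[\mu-m_-(t')]=D(t').$$

Both factors in $H/w=(\bar G/w)(m_+-\mu)$ are at least as large at $t'$ as at $t$. Let $S=\{s\in[\ell,h]:D(s)\le C\}$. We have shown that $H(t)/w(t)\le\max_SH/w$ at every cutoff. Since $dq$ is carried by the cutoffs,

$$V(q)=\int\frac Hw\,w\,dq\le C\max_S\frac Hw. \tag{16}$$

A maximizer $t_1$ on $S$ is interior because $V(q)>0$. It differs from $t_0$ because $C<C_0$. If $D(t_1)<C$, it would be a local maximum of $H/w$, contrary to Step 2. Hence $D(t_1)=C$.

Conversely, any interior solution of $D(t)=C$ is the cutoff of an equilibrium on $\{0,C\}$. Both messages are used, so D1 holds. Its explained variance is $H(t)[m_+(t)-m_-(t)]=CH(t)/w(t)$. Taking $t=t_1$ attains (16).

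**Step 6 (part (c)).** Since $H\le\lambda_0w$, Step 1 bounds every intermediary's explained variance by $\lambda_0C$. By Step 5, every law does strictly worse when $C<C_0$.

Offer $\{0,C\}$ and disclose the choice with probability $\omega=C/C_0$, independently of the choice. The provider's loss is

$$(1-\omega)\mu+\omega\,[b+ux/\omega].$$

Its incentives are those of the law $\{0,C_0\}$, which has an equilibrium with cutoff $t_0$. Explained variance is $\omega\lambda_0C_0=\lambda_0C$. ∎

### A.3 Proof of Proposition 5

Under (12), the equilibrium loss $L$ is still concave with supergradient $x$. Type $u$ gains from $y$ when $b<[L(u)-uy]/(1-\beta y)$. So D1 still takes the form (2), and the proof of Lemma 2(a) applies.

**Step 1 (the budget).** Put $Y=1-\beta x\in(0,1]$ and $A(u)=u-\beta L(u)$. Then $A$ is convex, and almost everywhere

$$A'=Y,\qquad A=Y(u-\beta q).$$

For an informative partition whose cutoffs have infimum $c$ and supremum $z$,

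$$A(c)=Y(\ell+)[c-\beta m_-(c)]>0,\qquad A(z)=Y(h-)[z-\beta m_+(z)].$$

Since $A$ increases, $u-\beta q\ge A(c)$ on $(c,h)$. Integrating $(\log A)'$ gives

$$B_\beta(q):=\log\frac{c-\beta m_-(c)}{z-\beta m_+(z)}+\int_c^z\frac{du}{u-\beta q(u)}=\log\frac{Y(h-)}{Y(\ell+)}\le-\log(1-\beta C). \tag{17}$$

**Step 2 (implementation).** Take an informative partition with finitely many pools for which $u-\beta q$ is bounded below by a positive number on $(c,h)$. On $[c,h]$, solve

$$(\log A)'=\frac1{u-\beta q},\qquad A(h)=h-\beta q(h-),$$

and set $Y=A/(u-\beta q)$. Below $c$, set $Y=A(c)/[c-\beta m_-(c)]$ and extend $A$ with this slope.

Then $Y$ is constant on pools and strictly increasing on separating intervals. It jumps up when $q$ does, and $Y(h-)=1$. So $A$ is convex, $L=(u-A)/\beta$ is concave, and $x=(1-Y)/\beta$ is an equilibrium on its range. Its largest exposure is $(1-e^{-B_\beta(q)})/\beta<1/\beta$.

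For a window partition within the budget (17), lower $c$ until the budget binds or $c=\ell$. Take $F=x(z)$, and assign the belief $c$ to unused messages. Each such message $y$ exceeds $x(c)$ and is a supergradient of $L$ at $c$. Its line has value $c+(1-\beta)cy>L(c)$ there, so it lies above $L$ everywhere. Thus the analogue of Lemma 2(b) holds.

**Step 3 (the neutral density).** Put $n=(2-\beta)/(1-\beta)$. An interior pool $(r,s)$ with mean $m$ contributes

$$\log\frac{s-\beta m}{r-\beta m}$$

to (17). This is strictly increasing in $m<r/\beta$. Separating the same types contributes $(n-1)\log(s/r)$. The two contributions are equal exactly when

$$m=\frac1\beta\,\frac{r^{2-n}-s^{2-n}}{r^{1-n}-s^{1-n}}=\frac{\int_r^su^{1-n}\,du}{\int_r^su^{-n}\,du}, \tag{18}$$

where we used $(n-1)/(n-2)=1/\beta$.

If $u^ng$ is nondecreasing, its covariance with $u$ under the density proportional to $u^{-n}$ on $(r,s)$ is nonnegative. Hence $m(r,s)$ is at least the value in (18). Opening all interior pools then weakly lowers $B_\beta$, and Step 2 implements a refinement on a window.

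Otherwise $u^ng$ is strictly decreasing on some interior interval $[r,s]$, which we take short enough that $r>\beta s$. Pooling only this interval requires strictly less exposure than full separation. Implement it by Step 2, with its largest exposure as the ceiling. The criterion $\operatorname{dist}(b,[r,s])^2$ ranks it strictly above every D1 equilibrium on a window, as in Proposition 1. ∎

## Appendix B. Calibration formulas

The inputs are taken from Bauer (2026a). Both occupations have $s_F=0.03$, $p=1/2$ and an unnormalized litigation threshold of $0.668$.

| | $\alpha$ | $\rho_{\max}$ | $\chi/(\theta\pi)$ | Unnormalized ceiling |
|---|---|---|---|---|
| Legal research, negotiated | 0.82 | 0.90 | 4 | 4 |
| Software, standard terms | 0.88 | 0.85 | 1 | 1.05 |

The rescue probability $r=1-u$ has density $2r/(r_1^2-r_0^2)$ on $[r_0,r_1]=[\rho(s_F),\rho_{\max}]$. An interval of rescue probabilities with length $d$ and endpoint sum $\sigma$ has mass, mean and variance

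$$\frac{d\sigma}{r_1^2-r_0^2},\qquad \frac\sigma2+\frac{d^2}{6\sigma},\qquad \frac{d^2}{12}\Big(1-\frac{d^2}{3\sigma^2}\Big).$$

Table 1 reports rounded solutions of (3) and (11) using these expressions. No proposition depends on those numbers.

For uniqueness, the same formulas give

$$D(1-r)=\frac{2}{3(1-r)}\Big[\frac{r_1^2}{r_1+r}-\frac{r_0^2}{r_0+r}\Big].$$

Its derivative in $r$ has the sign of $\psi(r_1)-\psi(r_0)$, where

$$\psi(y)=\Big(\frac y{y+r}\Big)^2(y+2r-1).$$

Both occupations satisfy $r_1+2r_0>1$, so $\psi(r_1)>0$. Since $\psi$ increases wherever it is positive, $\psi(r_1)>\psi(r_0)$. Thus $D$ is strictly decreasing in $u$. So is $Q$, by log-concavity. As $D(z)\le B(c,z)\le C$, Lemma 2(c) applies to each positive threshold in Table 1. Lemma 2(d) covers the remaining rows.
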